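# Inverting a Noisy Haar Scattering: A Sharp Exponential Rate for Random Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cheng and Mallat recover signals from the exact coefficients of $2^J$ Haar scattering transforms of depth $J$. We determine how many transforms are needed when the normalized coefficients carry Gaussian noise of fixed variance and the signal has independent uniform samples. For signals of size at least $2^{C_0J}$, with $C_0$ a universal constant, the answer is $\beta^J$ up to a factor polynomial in $J$, where $4/3\le\beta\le3/2$. With $o(\beta^J)$ transforms, no choice of pairings and no estimator does asymptotically better than ignoring the data. For large $J$, a family of $J^{O(1)}\beta^J$ transforms gives an exponentially small mean-square error, with a nearly linear time algorithm. The lower bound holds for all signal sizes and all graphs. The construction places no connectivity constraint on the pairings.

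## 1 Introduction

A Haar scattering transform replaces pairs of coefficients by their sum and the modulus of their difference, along a hierarchy of vertex pairings [1]. Each modulus removes a sign, so several transforms are combined to represent a signal. Theorem 2.2 of [1] uses $2^J$ transforms of depth $J$ to recover almost every signal from exact coefficients. The journal version [2] keeps this bound and conjectures that a number linear in $J$ is enough. Neither paper gives a reconstruction guarantee for perturbed coefficients. We show how far the number $2^J$ can be reduced in the presence of noise.

Section 2 studies signals with independent uniform samples. The average variance of their normalized scattering coefficients is $\beta^{-J}$ up to a polynomial factor, for a constant $\beta\in[4/3,3/2]$. At noise level $\sigma$, any useful reconstruction therefore needs at least of order $\sigma^2\beta^J$ transforms. In particular, linear growth in $J$ is impossible for noisy scatterings on graphs.

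Section 3 contains the main result: this lower bound is attained. For large $J$ and signals of size at least $2^{C_0J}$, we construct $\lceil\sigma^2\rceil J^{O(1)}\beta^J$ multiresolutions from which the signal is recovered by gradient steps and sorting. As in the statement of Theorem 2.2 of [1], these multiresolutions are not required to be connected. The gain from $2^J$ to $\beta^J$ is due to coefficients of high order. It disappears if the order is bounded, as it is in the experiments of [1], or if all signals must be recovered.

We know of no earlier bound for this noisy problem. Other graph scattering transforms are known to be non-injective, which has motivated bi-Lipschitz variants [3]. For infinitely wide random ReLU networks, Matzberger and Prochno show that the worst-case amplification of noise is linear in the depth [4].

Our construction borrows the idea of spatial coupling, in which a well estimated part of a signal helps to estimate the next part. It was developed for compressed sensing in [5, 6] and for generalized linear models in [7]. These works rely on random matrices with independent entries. Here the measurements come from a deep cascade of moduli, which requires a different analysis.

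## 2 Haar Scattering of Random Signals

### 2.1 Variance Decay

Signals are defined on $V=\{1,\dots,d\}$, where $d\ge2^J$ is a power of $2$. We write $|x|$ and $x\cdot x'$ for the Euclidean norm and inner product. We write $\|x\|^2$ and $\langle x,x'\rangle$ for $|x|^2$ and $x\cdot x'$ *divided by the number of entries*. The letter $C$ denotes universal constants, which may change from line to line.

Scattering coefficients are indexed by binary words. A word $w$ of length $|w|=k$ defines a function $F_w$ of $2^k$ variables by $F_\emptyset(x)=x$ and

$$
F_{w0}(x,x')=F_w(x)+F_w(x'),\qquad F_{w1}(x,x')=|F_w(x)-F_w(x')| .
$$

The *order* of $w$ is its number of ones. A multiresolution of depth $J$ is specified by a partition of $V$ into ordered blocks $B$ of size $2^J$. Its Haar scattering is

$$
S_Jx=\big(F_w(x_B)\big)_{B,\ |w|=J}.
$$

This is the transform of [1], with the feature index written in binary.

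The map $(2^{-k/2}F_w)_{|w|=k}$ preserves the norm and is $1$-Lipschitz. Its Jacobian is an orthogonal matrix with entries $\pm2^{-k/2}$ [2]. Jacobians are computed by the chain rule, with $\operatorname{sign}(0)=1$.

Let $s_w^2$ be the variance of $F_w$ when its arguments are independent and uniform on $[-\frac12,\frac12]$, and set $\Sigma_k=\sum_{|w|=k}s_w^2$. The decay of scattering coefficients with their order is illustrated for Gaussian white noise in [2]. The following theorem gives the rate of decay of their normalized variance with the depth.

**Theorem 2.1.** *There is a constant $\gamma\in[8/3,3]$ such that for all $k\ge1$*

$$
\frac{\gamma^k}{Ck^2}\le\Sigma_k\le\gamma^k .
$$

The proof is in Appendix A. It uses the fact that both scattering operations preserve log-concavity, and preserve the dispersive order between log-concave laws. We define

$$
\beta=4/\gamma\in[4/3,\,3/2].
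$$

The average variance of a coefficient of $2^{-J/2}S_Jx$ is then $4^{-J}\Sigma_J\le\beta^{-J}$.

### 2.2 Lower Bounds

Let $x$ be uniform on $[-\frac12,\frac12]^d$. We fix $N$ multiresolutions, with repetitions allowed, and observe

$$
y^{(i)}=2^{-J/2}S_J^{(i)}x+\sigma\,\xi^{(i)},\qquad 1\le i\le N, \tag{1}
$$

where the $\xi^{(i)}$ are independent standard Gaussian vectors. The estimator $\hat x=0$ has error $\mathbb E\|\hat x-x\|^2=1/12$. Without the moduli, each transform would be orthogonal and averaging would give the error $\sigma^2/N$.

**Theorem 2.2.** *In the model (1), for all $J\ge1$, $d\ge2^J$ and $\sigma>0$, any $N$ multiresolutions and any estimator satisfy*

$$
\mathbb E\|\hat x-x\|^2\ \ge\ \frac1{12}\Big(1-\frac{N}{\sigma^2\beta^J}\Big).
$$

*If only coefficients of order at most $m$ are observed, the same bound holds with $2^J/(J+1)^m$ in place of $\beta^J$.*

To use substantially fewer than $2^J$ transforms, one must also exclude some signals.

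**Proposition 2.3.** *For any $N$ multiresolutions and any map $\hat x$ of their exact coefficients, some $x\in[-\frac12,\frac12]^d$ satisfies $\|\hat x-x\|^2\ge\frac14(1-2^{-J}N)$.*

Both statements are proved in Appendix B.

## 3 Reconstruction

The next theorem matches Theorem 2.2 up to a polynomial factor in $J$, for every fixed $\sigma>0$ and uniformly over $\sigma\ge1$.

**Theorem 3.1.** *There are universal constants $C$, $C_0$ and $J_0$ with the following property. Let $J\ge J_0$, $d\ge2^{C_0J}$ and $\sigma>0$. There exist*

$$
N\le\lceil\sigma^2\rceil\,J^C\beta^J
$$

*multiresolutions of $V$, not necessarily connected, and an estimator such that in the model (1)*

$$
\mathbb E\|\hat x-x\|^2\le0.95^J .
$$

*Given tables which do not depend on the observations, $\hat x$ is computed with $O(Nd\log d)$ arithmetic operations and comparisons.*

This section describes the construction. Its error is bounded in Appendix D.

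### 3.1 Linearization of High Order Coefficients

The lower bound only counts variance. To attain it, we must convert the variance of high order coefficients into information on $x$. The following lemma shows that a gradient step on such a coefficient points, on average, in the right direction. Its essential hypothesis is that the current estimate has the same marginal law as the signal.

**Lemma 3.2.** *Let $(X_i,Z_i,\zeta_i)_{i\le2^j}$ be independent and identically distributed triples, with $\mathbb E\zeta_1^2<\infty$. Suppose that $X_1$ and $Z_1$ have the same log-concave law, of variance $1/12$. Suppose that $h=X_1-Z_1$ satisfies $\mathbb Eh^2\le e$ and $\mathbb Eh^4\le\kappa e$. For $|w|=j$, set $\Delta_w=F_w(X)-F_w(Z)$. Then $\mathbb E\Delta_w^2\le2^je$ and*

$$
\Big|2^{-j}\,\mathbb E\big[(\nabla F_w(Z)\cdot\zeta)\,\Delta_w\big]-\mathbb E[\zeta_1h]\Big|
\le C\sqrt{e\,\mathbb E\zeta_1^2}\ \sum_{u}\Big(\frac{\kappa+2^{|u|}e}{s_u^2}\Big)^{1/4},
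$$

*where the sum is over the words $u$ such that $u1$ is a prefix of $w$.*

The right-hand side is small if each modulus is applied to a variable of large variance. Words with this property carry at least an inverse polynomial fraction of the total variance.

**Lemma 3.3.** *For large $J$ there exist $Q\subset\{0,1\}^J$ and $0<\tau\le0.94^J$ such that, with $\theta=2^{-J}|Q|$:*

*(a) $s_u^2\ge\max(J^{14},2^{|u|}\tau)$ whenever $u1$ is a prefix of a word of $Q$;*

*(b) $\theta\tau\ge J^{-C}\beta^{-J}$.*

Appendix C proves both lemmas. We set $\lambda=J^{-13}\tau$, and let $W$ be the smallest power of $2$ such that

$$
W\ge\frac{J^2}{\theta\lambda}. \tag{2}
$$

By (b), $W\le J^C\beta^J$. The algorithm keeps its mean-square error below $\lambda$ at all times, so that Lemma 3.2 always applies.

### 3.2 Coarse to Fine Algorithm

We describe the algorithm for $\sigma=1$. The *normalized sum* of $x$ over a group of $2^K$ vertices is its sum multiplied by $2^{-K/2}$. Let $x_K$ be the vector of normalized sums over the dyadic intervals of length $2^K$. We estimate $x_J,x_{J-1},\dots,x_0=x$ in turn. The first estimate $\hat x_J$ averages the order zero coefficients of $W$ copies of the dyadic multiresolution.

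**From one scale to the next.** Fix $1\le K\le J$. Each dyadic interval of length $2^{K+1}$ has four quarters, which can be paired in three ways: $12|34$, $13|24$ and $14|23$. This gives three groupings of $V$ into groups of size $2^K$, with normalized sums $x_K$, $x_K'$ and $x_K''$. Starting from $\hat x_K$, two *sweeps* defined below compute $\hat x_K'$ and $\hat x_K''$.

The four entries of $x_{K-1}$ in such an interval have four orthonormal Hadamard coordinates. Two are the sum and the difference of the two entries of $x_K$, divided by $\sqrt2$. The other two are the corresponding differences for $x_K'$ and $x_K''$. Substituting the estimates defines $\hat x_{K-1}$. This vector has twice as many entries as $\hat x_K$, so

$$
\|\hat x_{K-1}-x_{K-1}\|^2\le\tfrac12\Big(\|\hat x_K-x_K\|^2+\|\hat x_K'-x_K'\|^2+\|\hat x_K''-x_K''\|^2\Big). \tag{3}
$$

**The multiresolutions of a sweep.** Divide $V$ into $W$ equal intervals, called regions and indexed by $c$. In each of the three groupings, a region contains $b=2^{-K}d/W$ groups, which we number from $1$ to $b$.

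At time $t\in\{1,\dots,W\}$, the regions $c\le t$ use the new grouping, and the regions $c>t$ use the dyadic one. Let $v_t$ be the resulting vector of normalized sums. Thus $v_W$ is the target $x_K'$ or $x_K''$.

Put $j=J-K$. For each $t<W$, we draw an independent uniform ordering of all current groups and cut it into blocks of $2^j$ groups. This defines a multiresolution of depth $J$ whose first $K$ levels build the groups.

Let $Q_j$ be the set of prefixes of length $j$ of words of $Q$, and let

$$
\theta_j=2^{-j}|Q_j|\ge\theta,\qquad \Phi=(2^{-j/2}F_w)_{w\in Q_j}.
$$

On a block $B$, the observed coefficients with indices $0^Kw$, $w\in Q_j$, form the vector $y_B=\Phi(v_{t,B})+\xi_B$.

**Ranking.** Let $\mu_K$ be the law of a normalized sum of $2^K$ uniform samples, and let $q$ be its quantile function. Set

$$
\bar q_r=b\int_{(r-1)/b}^{r/b}q(p)\,dp .
$$

The operator $\mathcal R$ replaces, within each region, the entry of rank $r$ by $\bar q_r$. Ties are broken by position. A vector in the range of $\mathcal R$ is called *ranked*.

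By the rearrangement inequality, $\mathcal Rf$ is a ranked vector closest to $f$. Hence for every ranked $z$, on any union of regions,

$$
\|\mathcal Rf-z\|\le2\|f-z\|. \tag{4}
$$

The *randomization* $\tilde z$ of a ranked vector $z$ replaces each $\bar q_r$ by $q((r-\omega)/b)$. The variables $\omega$ are uniform on $[0,1]$, and are drawn independently for each sweep, time, region and rank. A uniformly chosen entry of $\tilde z$ has exactly the law $\mu_K$.

**The iteration.** For $t=1,\dots,W$, set

$$
z_t=\mathcal RA_t,\qquad
A_t=\begin{cases}g_c+\dots+g_{t-1}&\text{on each region }c\le t,\\ \hat x_K&\text{on each region }c>t,\end{cases} \tag{5}
$$

where an empty sum is zero. If $t<W$, compute on each block

$$
g_{t,B}=\tilde z_{t,B}+\theta_j^{-1}\,D\Phi(\tilde z_{t,B})^{\mathsf T}\big(y_B-\Phi(\tilde z_{t,B})\big). \tag{6}
$$

The output of the sweep is $z_W$.

The idea of the analysis is that $g_t$ is a nearly unbiased estimate of $v_t$, with variance $O(1/\theta)$ per entry. A region regrouped $l$ steps earlier averages $l$ such estimates. The error over all regions is therefore of order $(\theta W)^{-1}\log W$, which is well below $\lambda$ by (2). The whole construction uses at most $(2J+1)W$ multiresolutions.

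## 4 Conclusion

At a fixed noise level, recovering a large signal with independent uniform samples takes $J^{O(1)}\beta^J$ Haar scattering transforms. The base $2$ of [1] can thus be lowered to $\beta\le3/2$, and cannot be lowered further. The constant $\beta\ge4/3$ is the rate at which the moduli remove variance.

We do not know $\beta$ in closed form. We also do not know whether this rate is attained when $d$ is close to $2^J$, or with multiresolutions that are connected on an image grid. The lower bound holds in both cases.

# Appendix

## A Proof of Theorem 2.1

In this appendix, $F_w(X)$ denotes $F_w$ applied to independent copies of a real variable $X$. Its variance is unchanged when $X$ is translated.

Sums and differences of independent log-concave variables are log-concave, and so is the modulus of a symmetric log-concave variable. Hence $F_w(X)$ is log-concave whenever $X$ is.

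We use standard facts on a log-concave law with density $f$, quantile function $q$ and standard deviation $s$; see [8, Appendix B]. Its fourth central moment is at most $Cs^4$. The function $f\circ q$ is concave, $f\le1/s$, and $f(q(\frac12))\ge1/(\sqrt{12}\,s)$. Since $q'=1/(f\circ q)$, it follows that

$$
s\le q'(p)\le\frac{\sqrt3\,s}{\min(p,1-p)}. \tag{A.1}
$$

The *dispersive order* $X\preceq Y$ means that $q_Y-q_X$ is nondecreasing. Then $X$ is distributed as a $1$-Lipschitz function of $Y$, so $\operatorname{Var}X\le\operatorname{Var}Y$. The theorem of Lewis and Thompson [9], [10, Section 3.B] states that $X\preceq Y$ implies $X+Z\preceq Y+Z$ for any log-concave $Z$ independent of $X$ and $Y$.

**Lemma A.1.** *If $X\preceq Y$ are log-concave, then $F_w(X)\preceq F_w(Y)$ for every word $w$.*

*Proof.* Let primes denote independent copies, and take all four variables independent. Two applications of the theorem of Lewis and Thompson give

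$$
X+X'\preceq Y+X'\preceq Y+Y' .
$$

Since $-X\preceq-Y$, we also get $X-X'\preceq Y-Y'$. A symmetric variable $D$ satisfies $q_{|D|}(p)=q_D(\frac{1+p}2)$, so $|X-X'|\preceq|Y-Y'|$. The lemma follows by induction on $|w|$. ∎

**Lemma A.2.** *For every word $w$, $s_{w0}^2=2s_w^2$ and $\frac23s_w^2\le s_{w1}^2\le s_w^2$.*

*Proof.* The first identity is clear. Let $Y,Y'$ be independent copies of the coefficient $F_w$ with uniform arguments, and let $D=|Y-Y'|$. Then $\mathbb ED^2=2s_w^2$ and $s_{w1}^2=2s_w^2-(\mathbb ED)^2$.

If $P$ is the distribution function of $Y$, then

$$
\mathbb ED=4\operatorname{Cov}(Y,P(Y))\le4s_w/\sqrt{12}.
$$

This is the classical bound on the Gini mean difference, and it gives $s_{w1}^2\ge\frac23s_w^2$.

The survival function of $D$ is log-concave, so $\mathbb P(D>a+a')\le\mathbb P(D>a)\,\mathbb P(D>a')$ for $a,a'\ge0$. Integrating over $a$ and $a'$ gives $\frac12\mathbb ED^2\le(\mathbb ED)^2$. Hence $s_{w1}^2\le s_w^2$. ∎

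**Lemma A.3.** *Let $X$ be log-concave with variance $s^2$, let $|w|=k\ge1$, and choose $L$ with $64k\le2^L<128k$. Then*

$$
s^2s_w^2\le\operatorname{Var}F_w(X)\le Cs^2s_{0^Lw}^2 .
$$

*Proof.* We may assume that $\mathbb EX=0$ and $s=1$. By (A.1), $X$ dominates the uniform law on $[-\frac12,\frac12]$ in the dispersive order. Lemma A.1 gives the first inequality.

Put $M=2^L$ and $\delta=\exp(-M/8)$. Let $H$ be a sum of $M$ independent uniform variables on $[0,1]$, with density $f_H$ and distribution function $P_H$. Hoeffding's inequality gives $P_H(M/4)\le\delta$. A dilation of the cube gives $P_H(at)\le a^MP_H(t)$ for $a\ge1$, and hence $tf_H(t)\le MP_H(t)$.

It follows that $f_H(q_H(p))\le4p$ for $\delta\le p\le\frac12$. Since $f_H$ is symmetric and unimodal,

$$
q_H'(p)\ge\frac1{4\max(\delta,\min(p,1-p))},\qquad0<p<1 .
$$

Let $X^\circ$ have the law of $X$ conditioned on the interval $[q(\delta),q(1-\delta)]$. It is log-concave, with quantile function $q(\delta+(1-2\delta)p)$. By (A.1), the derivative of this function is at most $\sqrt3/\max(\delta,\min(p,1-p))$. Thus $X^\circ\preceq7H$, and Lemma A.1 gives

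$$
\operatorname{Var}F_w(X^\circ)\le49\,s_{0^Lw}^2 .
$$

Couple $X$ and $X^\circ$ so that they differ with probability $2\delta$. Their fourth moments are bounded, so $\mathbb E(X-X^\circ)^2\le C\delta^{1/2}$. The function $F_w$ is $1$-Lipschitz in each of its $2^k$ arguments. The $L^2$ distance between $F_w(X)$ and $F_w(X^\circ)$ is therefore at most

$$
C2^k\delta^{1/4}\le C2^k\exp(-2k)\le C(2/3)^{k/2}.
$$

By Lemma A.2 this is at most $Cs_{0^Lw}$, which proves the second inequality. ∎

*Proof of Theorem 2.1.* Lemma A.2 gives $\frac83\Sigma_k\le\Sigma_{k+1}\le3\Sigma_k$. Apply Lemma A.3 to the law of $F_u$, and use $\Sigma_{k+L}\le3^L\Sigma_k\le Ck^2\Sigma_k$. For all words $u,w$ and all $k\ge1$ we get

$$
s_{uw}^2\ge s_u^2s_w^2,\qquad\sum_{|w|=k}s_{uw}^2\le Ck^2s_u^2\,\Sigma_k . \tag{A.2}
$$

Summing over $|u|=j$ gives $\Sigma_j\Sigma_k\le\Sigma_{j+k}\le Ck^2\Sigma_j\Sigma_k$.

By Fekete's lemma, $\Sigma_k^{1/k}$ converges to its supremum $\gamma$, which lies in $[8/3,3]$. Iterating the upper bound with $k$ fixed gives $\gamma^k\le Ck^2\Sigma_k$. ∎

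## B Proofs of Theorem 2.2 and Proposition 2.3

*Proof of Theorem 2.2.* Let $y$ collect all observations. Each word $w$ indexes $N2^{-J}d$ of them. Subadditivity of entropy and the Gaussian entropy bound give

$$
I(x;y)\le N2^{-J}d\sum_{|w|=J}\frac12\log\Big(1+\frac{2^{-J}s_w^2}{\sigma^2}\Big)\le\frac{Nd\,\Sigma_J}{2\sigma^24^J}\le\frac{Nd}{2\sigma^2\beta^J}.
$$

The uniform law satisfies $\mathbb E\exp(a\cdot x)\le\exp(|a|^2/24)$. Let $\bar x=\mathbb E[x\mid y]$. By the variational formula for relative entropy, the divergence of the posterior from the prior is at least

$$
\sup_a\big(a\cdot\bar x-|a|^2/24\big)=6|\bar x|^2 .
$$

Averaging over $y$ gives $\mathbb E\|\bar x\|^2\le I(x;y)/(6d)$. The smallest possible error is $\frac1{12}-\mathbb E\|\bar x\|^2$, which proves the first claim.

There are at most $(J+1)^m$ words of order at most $m$, and each has $s_w^2\le2^J$. Replacing $\Sigma_J$ by $2^J(J+1)^m$ proves the second claim. ∎

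*Proof of Proposition 2.3.* Consider the signals in the cube whose sums vanish on all blocks of all $N$ multiresolutions. They form a nonempty polytope, cut out of the cube by $N2^{-J}d$ equations. An extreme point $x$ has at least $d-N2^{-J}d$ entries equal to $\pm\frac12$.

The order zero coefficients of $x$ and $-x$ vanish, and all other coefficients are even functions of the signal. Thus $x$ and $-x$ have the same scattering transforms. For one of them the error is at least $\|x\|^2\ge\frac14(1-2^{-J}N)$. ∎

## C Proofs of Lemmas 3.2 and 3.3

*Proof of Lemma 3.2.* Let $u$ be the prefix of $w$ of length $k$. On the first $2^k$ triples, define

$$
h_k=F_u(X)-F_u(Z),\qquad\ell_k=\nabla F_u(Z)\cdot\zeta,\qquad c_k=2^{-k}\,\mathbb E[\ell_kh_k].
$$

Primes denote the same quantities on the next $2^k$ triples. We must bound $|c_j-c_0|$.

The vectors $X$ and $Z$ have the same law, so $\mathbb Eh_k=0$. Moreover $|h_{k+1}|\le|h_k\pm h_k'|$, where the sign is given by the next letter of $w$. Therefore

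$$
\mathbb Eh_{k+1}^2\le2\,\mathbb Eh_k^2,\qquad\mathbb Eh_{k+1}^4\le2\,\mathbb Eh_k^4+6(\mathbb Eh_k^2)^2 .
$$

By induction, $\mathbb Eh_k^2\le2^ke$ and $\mathbb Eh_k^4\le2^ke(\kappa+3\cdot2^ke)$. This proves the bound on $\mathbb E\Delta_w^2$, and Cauchy–Schwarz gives

$$
\mathbb E|h_k|^3\le2^ke\,(\kappa+3\cdot2^ke)^{1/2}. \tag{C.1}
$$

Either $\ell_{k+1}=\ell_k+\ell_k'$ or $|\ell_{k+1}|=|\ell_k-\ell_k'|$. In both cases the variance at most doubles, so $\operatorname{Var}\ell_k\le2^k\,\mathbb E\zeta_1^2$.

If the next letter is $0$, then $c_{k+1}=c_k$, because $\mathbb Eh_k=0$ removes the cross terms.

If the next letter is $1$, let $D=F_u(Z)-F_u(Z')$ and $\epsilon=\operatorname{sign}D$. Then

$$
\ell_{k+1}=\epsilon(\ell_k-\ell_k'),\qquad h_{k+1}=|D+h_k-h_k'|-|D|=\epsilon(h_k-h_k')+r .
$$

The remainder satisfies $|r|\le2|h_k-h_k'|$, and it vanishes if $|D|>|h_k-h_k'|$. Hence

$$
r^2\le16\,h_k^2\,1_{|D|\le2|h_k|}+16\,h_k'^2\,1_{|D|\le2|h_k'|}.
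$$

By Lemma A.3, $F_u(Z')$ has variance at least $s_u^2/12$; this is also clear when $u$ is empty. It is log-concave, so its density is at most $\sqrt{12}/s_u$. Conditioning on the first $2^k$ triples, and using the symmetry between the two halves, gives

$$
\mathbb Er^2\le C\,\mathbb E|h_k|^3/s_u .
$$

Since $\mathbb E[(\ell_k-\ell_k')(h_k-h_k')]=2^{k+1}c_k$, Cauchy–Schwarz and (C.1) give

$$
|c_{k+1}-c_k|\le2^{-k-1}\big(2\operatorname{Var}\ell_k\cdot\mathbb Er^2\big)^{1/2}\le C\sqrt{e\,\mathbb E\zeta_1^2}\,\Big(\frac{\kappa+2^ke}{s_u^2}\Big)^{1/4}.
$$

Summing over the ones of $w$ proves the lemma. ∎

*Proof of Lemma 3.3.* Let $J/2\le m\le J$. Call a word of length $m$ *regular* if each of its prefixes $u$ of length at least $k_0$ has $s_u\ge1$. By (A.2) and Theorem 2.1, the sum of $s_w^2$ over the other words is at most

$$
\sum_{k=k_0}^m2^k\,CJ^2\gamma^{m-k}\le CJ^2(3/4)^{k_0}\gamma^m .
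$$

We can thus choose $k_0=O(\log J)$, independently of $m$, so that regular words carry at least half of $\Sigma_m$. By Lemma A.2, every prefix $u$ of a regular word has $s_u^2\ge\frac1{12}(2/3)^{k_0}\ge J^{-C}$.

By (A.2), $s_{0^Lu}^2\ge2^Ls_u^2/12$. Choose $L=O(\log J)$ so that this is at least $J^{14}$ for all such prefixes, and take $m=J-L$. Let $Q'$ be the set of words $0^Lw$ with $w$ regular. Then $s_u^2\ge J^{14}$ whenever $u1$ is a prefix of a word of $Q'$, and

$$
\sum_{w\in Q'}s_w^2\ge\Sigma_{J-L}/24\ge J^{-C}\gamma^J .
$$

By Lemma A.2, all numbers $2^{-J}s_w^2$ lie in $[3^{-J}/12,\,1/12]$. This range is covered by at most $2J$ intervals $[\tau,2\tau)$. Let $Q$ consist of the words of $Q'$ in the interval which contributes most to the sum. Then $2\tau\theta\,4^J\ge J^{-C}\gamma^J$, which is (b).

A letter at most doubles the variance, so every prefix $u$ of a word of $Q$ has $s_u^2\ge2^{|u|}\tau$. This completes (a).

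Finally, a word of order $r$ has $2^{-J}s_w^2\le2^{-r}$. Averaging the square of this bound over all words gives $\theta\tau^2\le(5/8)^J$. With (b) and $\beta\le3/2$, we get $\tau\le J^C(15/16)^J\le0.94^J$ for large $J$. ∎

## D Proof of Theorem 3.1

Write $n=2^J$. We first take $\sigma=1$ and $d=n^{C_0}$. The integer $C_0$ is a large universal constant, and $J_0$ is chosen after it. Since $\beta<2$, Lemma 3.3 gives, for large $J$,

$$
W\le n,\qquad\lambda\ge1/n,\qquad\theta\ge1/n,\qquad b\ge d/n^2 .
$$

A quantity is *negligible* if it is at most $n^Cd^{-1/8}$, with $C$ independent of $C_0$.

The law $\mu_K$ is log-concave and centered, with variance $1/12$. Its support has length at most $\sqrt n$. The exponential moment bound of Appendix B shows that it gives mass at most $2\exp(-6a^2)$ to the complement of $[-a,a]$.

We call $x$ *typical* if $\|v-\mathcal Rv\|\le d^{-1/8}$ for each of the $3J$ vectors $v=x_K,x_K',x_K''$.

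In one region, such a vector consists of $b$ independent samples of $\mu_K$. Let $q_b$ and $P_b$ be their empirical quantile and distribution functions, and let $P$ be the distribution function of $\mu_K$. By Jensen's inequality, the mean square of $v-\mathcal Rv$ on this region is at most

$$
\int_0^1(q_b-q)^2\le\sqrt n\int_0^1|q_b-q|=\sqrt n\int_{\mathbb R}|P_b-P| .
$$

The right-hand side has expectation at most $n/\sqrt b$. By Markov's inequality, $x$ is typical with probability at least $1-3Jn^2d^{-1/4}\ge1-n^{-2}$.

We now fix a typical $x$ and write $v_t^*=\mathcal Rv_t$. In every sweep, $\|v_t-v_t^*\|\le2d^{-1/8}$. Products of vectors below are taken entry by entry.

**Lemma D.1 (one step).** *Fix a time $t<W$ in a sweep, and condition on all earlier steps. Suppose that $\|z_t-v_t^*\|^2\le\lambda$. Let $\zeta$ and $\rho$ be fixed vectors with $\|\zeta\|_\infty\le n^4$ and $\|\rho\|_\infty\le1$. With probability at least $1-n^{-4}$, the error $\eta_t=g_t-v_t^*$ satisfies*

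$$
\|\eta_t\|_\infty\le n^3, \tag{D.1}
$$

$$
\langle\zeta,\eta_t\rangle\le J^{-2}\sqrt\lambda\,\|\zeta\|+n^{-3}, \tag{D.2}
$$

$$
\|\rho\,\eta_t\|^2\le\theta^{-1}\big(\|\rho\|^2+8\lambda\|\rho\|_\infty^2\big)+n^{-3}. \tag{D.3}
$$

*Proof.* We drop the index $t$.

*A block drawn with replacement.* First form a block $B$ from $2^j$ independent uniformly chosen groups. Let $Z$ and $X$ be randomizations of $z_B$ and $v_B^*$, with fresh variables $\omega$ for each entry. The triples $(X_i,Z_i,\zeta_i)$ are independent and identically distributed. Both $X_i$ and $Z_i$ have the law $\mu_K$, and $\mathbb E\zeta_i^2=\|\zeta\|^2$.

The $b$ quantile cells have total length at most $\sqrt n$, so randomization moves an entry by at most $n/b$ in mean square. Thus $h=X_1-Z_1$ has $\mathbb Eh^2\le2\lambda$. Splitting at $h^2=J$ and using the tail bound on $\mu_K$ gives

$$
\mathbb Eh^4\le2J\lambda+CJ^2\exp(-3J/2)\le4J\lambda .
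$$

Lemma 3.2 therefore applies with $e=2\lambda$ and $\kappa=2J$. For $w\in Q_j$, Lemma 3.3(a) shows that each ratio in its sum is at most $4J^{-13}$.

Let $G=D\Phi(Z)$. Its rows are orthonormal and its columns have squared length $\theta_j$. By (6),

$$
\eta_B=\eta^\circ+(X-v_B^*)+\theta_j^{-1}G^{\mathsf T}\big(\Phi(v_B)-\Phi(X)\big),
$$

where

$$
\eta^\circ=\theta_j^{-1}G^{\mathsf T}\big(\Phi(X)-\Phi(Z)\big)-(X-Z)+\theta_j^{-1}G^{\mathsf T}\xi_B .
$$

Since $x$ is typical and $\Phi$ is $1$-Lipschitz, $\eta_B-\eta^\circ$ has negligible $L^2$ norm.

The noise is centered and independent of the other variables. Lemma 3.2 gives

$$
2^{-j}\,\mathbb E[\zeta_B\cdot\eta^\circ]=\frac1{|Q_j|}\sum_{w\in Q_j}\Big(2^{-j}\,\mathbb E\big[(\nabla F_w(Z)\cdot\zeta_B)\Delta_w\big]-\mathbb E[\zeta_1h]\Big)\le CJ^{-9/4}\sqrt\lambda\,\|\zeta\| .
$$

For large $J$ this is at most $J^{-2}\sqrt\lambda\,\|\zeta\|$. The same lemma gives $\mathbb E|\Phi(X)-\Phi(Z)|^2\le2\lambda|Q_j|$. Hence

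$$
2^{-j}\,\mathbb E|\rho_B\,\eta^\circ|^2\le2\|\rho\|_\infty^2\Big(\frac{2\lambda}{\theta_j}+2\lambda\Big)+\frac{\|\rho\|^2}{\theta_j}\le\frac{8\lambda\|\rho\|_\infty^2+\|\rho\|^2}{\theta}.
$$

Replacing $\eta^\circ$ by $\eta_B$ changes these two expectations by negligible amounts.

*The random partition.* The left-hand sides of (D.2) and (D.3) are the averages of $2^{-j}\zeta_B\cdot\eta_B$ and $2^{-j}|\rho_B\eta_B|^2$ over the $d/n$ blocks. Conditionally on any choice of groups, each such term has second moment at most $n^C$.

The groups of two distinct blocks are within total variation distance $2n^2/d$ of independent draws. Each average therefore has the expectation computed above, up to a negligible term, and has negligible variance. For $C_0$ large, Chebyshev's inequality proves (D.2) and (D.3) with total failure probability at most $n^{-4}/2$.

Finally, $|\xi_B|\le n$ on all blocks, except with probability at most $d\exp(-(n-\sqrt n)^2/2)\le n^{-4}/2$. Since $|v_B-\tilde z_B|\le\sqrt n$, formula (6) then gives $\|\eta\|_\infty\le\sqrt n+n(\sqrt n+n)\le n^3$. ∎

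**Lemma D.2 (one sweep).** *Condition on all steps before a sweep, and suppose that $\|\hat x_K-x_K\|^2\le\lambda/10$. With probability at least $1-n^{-2}$, its output satisfies $\|z_W-v_W\|^2\le C\lambda/J$.*

*Proof.* Put $a=J/\theta$. For $1\le t\le T\le W$, let $\rho_{T,t}$ equal $1/(a+T-c)$ on each region $c\le t$, and zero elsewhere. Define

$$
U_{T,t}=-a\,\rho_{T,T}\,v_T^*+\sum_{t'<t}\rho_{T,t'}\,\eta_{t'} .
$$

On a region $c\le T$ we have $v_{t'}^*=v_T^*$ for all $t'\ge c$. Hence, on this region,

$$
U_{T,T}=\frac{A_T}{a+T-c}-v_T^* .
$$

Multiplying a region by a positive constant does not change its ranks. By (4), the regions $c\le T$ therefore contribute at most $4\|U_{T,T}\|^2$ to $\|z_T-v_T^*\|^2$. The other regions contribute at most $4(\sqrt{\lambda/10}+d^{-1/8})^2\le\lambda/2$. Thus

$$
\|z_T-v_T^*\|^2\le4\|U_{T,T}\|^2+\tfrac\lambda2\,1_{T<W}. \tag{D.4}
$$

For each pair $t<T$, consider Lemma D.1 at time $t$ with $\zeta=\rho_{T,t}U_{T,t}$ and $\rho=\rho_{T,t}$. These vectors are determined by $x$ and the earlier steps. With probability at least $1-W^2n^{-4}\ge1-n^{-2}$, the conclusions of the lemma hold for every pair for which its hypotheses hold. We work on this event.

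We prove by induction on $T$ that $\|z_T-v_T^*\|^2\le\lambda$. Suppose that this holds at all times $t<T$. An induction on $t$ using (D.1) gives $\|U_{T,t}\|_\infty\le\sqrt n+n^3\le n^4$. The hypotheses of Lemma D.1 thus hold for all pairs $(t,T)$.

With $l=T-t\ge1$, we have

$$
\|\rho_{T,t}\|_\infty=\frac1{a+l},\qquad\|\rho_{T,t}\|^2\le\frac1{Wl}.
$$

A ranked vector has mean square at most $1/12$ on each region, so $\|U_{T,1}\|^2\le a/W$. Let $M=\max_{t\le T}\|U_{T,t}\|$. Expanding the square and using (D.2) and (D.3) gives

$$
\|U_{T,t+1}\|^2\le\|U_{T,t}\|^2+\frac{2\sqrt\lambda\,M}{J^2l}+\frac1{\theta Wl}+\frac{8\lambda}{\theta(a+l)^2}+3n^{-3}.
$$

We sum over $t$ and use $\sum_{l<W}1/l\le J$. By (2),

$$
M^2\le\frac aW+\frac{2\sqrt\lambda\,M}J+\frac J{\theta W}+\frac{8\lambda}{\theta a}+3n^{-2}\le\frac{2\sqrt\lambda\,M}J+\frac{11\lambda}J .
$$

It follows that $M^2\le26\lambda/J$. For large $J$, (D.4) closes the induction.

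At $T=W$, (D.4) gives $\|z_W-v_W^*\|^2\le104\lambda/J$. The lemma follows because $\|v_W-v_W^*\|$ is negligible. ∎

*Proof of Theorem 3.1.* The initial error $\|\hat x_J-x_J\|^2$ is an average of $d/n$ independent squared Gaussian variables of variance $1/W$. By Chebyshev's inequality, it is at most $2/W\le\lambda/10$ with probability at least $1-n^{-2}$.

Suppose that $\|\hat x_K-x_K\|^2\le\lambda/10$. By Lemma D.2 and (3), with conditional probability at least $1-2n^{-2}$,

$$
\|\hat x_{K-1}-x_{K-1}\|^2\le\frac\lambda{20}+\frac{C\lambda}J\le\frac\lambda{10}.
$$

Let $\hat x$ be $\hat x_0$ clipped to $[-\frac12,\frac12]^d$. Clipping does not increase the error, and the clipped error is always at most $1$. Including the probability that $x$ is not typical, we obtain

$$
\mathbb E\|\hat x-x\|^2\le\frac\lambda{10}+(2J+2)\,n^{-2}\le0.95^J .
$$

The number of multiresolutions is at most $(2J+1)W\le J^C\beta^J$.

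If $d>n^{C_0}$, divide $V$ into intervals of length $n^{C_0}$ and apply the construction to all of them in parallel. For a general $\sigma$, repeat each multiresolution $\lceil\sigma^2\rceil$ times, average the observations, and add independent Gaussian noise to bring the variance to $1$.

The error bound is an average over the orderings, the variables $\omega$ and this added noise. They are independent of $x$ and of the observation noise, so the bound holds for some fixed value of them. The quantile values used by the algorithm then form fixed tables.

Each step (5)–(6) sorts at most $d$ numbers and makes one forward and one backward pass through a scattering network. It takes $O(d\log d)$ operations, so the total is $O(Nd\log d)$. ∎
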